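# Which Measures of Variability Admit Dynamic Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse reinforcement learning (RARL) often penalizes the variability of the return. Variance has a Bellman equation, but its quadratic term destabilizes learning. Gini Deviation and CVaR Deviation behave better in practice, but they lack such an equation. In this paper, we determine how much of dynamic programming can be recovered for measures of variability.

We give one scalar, parameter-free Bellman equation whose solution approximates the Gini, CVaR, Mean and Mean-Median Deviations of the return. For every policy and every horizon, the error factor is at most of order $\sqrt{\log(2\,\mathrm{STD}/\mathrm{MD})}$, where STD and MD are the Standard and Mean Deviations of the return. When variability is minimized among mean-optimal policies, with horizon $H$ and resolution $\varepsilon$, the greedy policy of this equation has approximation ratio $O(\min\{H,\log(2/\varepsilon)\})$. We prove that this is optimal, up to a constant, among all greedy methods, including those with exact distributional critics. Finally, we classify all coherent measures of variability with a bounded ratio. Up to constant factors there are exactly three: Standard Deviation, mean minus worst case, and best case minus mean.

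## 1 Introduction

In many applications of reinforcement learning, the dispersion of the return matters as well as its mean. The classical choice is to penalize Variance, which can be evaluated by a Bellman equation (Sobel, 1982). Among the policies that are optimal in expectation, Variance can also be minimized by dynamic programming (Mandl, 1971).

Luo et al. (2025) compared nine measures of variability as penalties in policy gradient. They found Variance and Semi-Variance unstable because of their quadratic terms, while Gini Deviation and CVaR Deviation were the most reliable. Their estimators use batches of complete trajectories, and they name sample efficiency as a major obstacle. This raises a basic question: can a measure of variability keep the recursive structure of Variance without its quadratic growth?

Known results on exact recursions are negative. Finite Bellman-closed families of expectations are spanned by moments (Rowland et al., 2019). Law-invariant time-consistent risk measures are essentially entropic (Kupper and Schachermayer, 2009), and so are the objectives that distributional dynamic programming optimizes exactly (Marthe et al., 2023). Variance is singled out among law-invariant dynamic deviation measures (Stadje, 2018) and among additive risk-monotone statistics (Whitmeyer, 2026). These results do not say whether the other measures fail by a constant factor or by an arbitrarily large one.

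In this paper, we answer this quantitative question.

1. We show that the equation
$$2U(s)=\mathbb E\Big[\sqrt{\delta^2+(U(s)+U(s'))^2}\;\Big|\;s\Big],$$
where $\delta$ is the usual temporal-difference error, gives an approximate critic for four of the nine measures (Theorem 1).
2. We show that no greedy method has a better approximation ratio for these measures, whatever critic it uses (Theorem 2).
3. We find all coherent measures of variability for which some greedy method has a bounded ratio (Theorem 3). No continuity is assumed of either the measure or the method.

## 2 Preliminaries

### 2.1 Measures of Variability

We work with bounded random variables on an atomless probability space. A variable is *centered* if its mean is zero, and $B$ denotes a fair $\pm1$ variable. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. Outside Theorem 3, these constants depend only on the confidence level $\alpha$, if there is one.

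**Definition 1** (Furman et al., 2017). A *measure of variability* is a map $\nu$ into $[0,\infty)$ that depends only on the law, vanishes on constants, and satisfies $\nu[X+c]=\nu[X]$. It is *coherent* if also $\nu[cX]=c\nu[X]$ for $c>0$ and $\nu[X+Y]\le\nu[X]+\nu[Y]$.

For centered $X$ with an independent copy $X^*$, the nine measures of Luo et al. (2025) are:

- Variance $\mathbb E[X^2]$ and its square root, Standard Deviation (STD).
- Mean Deviation $\mathrm{MD}[X]=\mathbb E|X|$.
- Gini Deviation $\mathrm{GD}[X]=\frac12\mathbb E|X-X^*|$.
- Mean-Median Deviation $\mathrm{MMD}[X]=\min_c\mathbb E|X-c|$.
- CVaR Deviation $\mathrm{CD}[X]=-\frac1\alpha\int_0^\alpha F_X^{-1}$, for $\alpha\in(0,1)$.
- Semi-Variance $\mathbb E[X_-^2]$ and its square root, Semi-Standard Deviation (SD).
- Inter-Quantile Range $\mathrm{IQR}[X]=F_X^{-1}(\alpha)-F_X^{-1}(1-\alpha)$, for $\alpha\in(\frac12,1)$.

By Jensen's inequality and the triangle inequality, GD and MMD lie between $\mathrm{MD}/2$ and $\mathrm{MD}$. The function $t\mapsto-\int_0^tF_X^{-1}$ is concave, vanishes at $0$ and $1$, and has maximum $\mathrm{MD}/2$. Therefore
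$$\mathrm{GD}\asymp\mathrm{MMD}\asymp\mathrm{CD}\asymp\mathrm{MD}.\tag{1}$$

### 2.2 RL Background and Greedy Methods

We consider finite Markov decision processes (MDPs) with horizon $H$ and a fixed initial state $s_0$. Each state belongs to a time $t\in\{0,\dots,H-1\}$. An action produces a finitely supported pair consisting of a reward and either a next state or termination. The return $G^\pi$ is the sum of the rewards under policy $\pi$. For a Markov policy with value function $V^\pi$, the temporal-difference error is $\delta=r+V^\pi(s')-V^\pi(s)$. These errors sum to $G^\pi-V^\pi(s_0)$.

An MDP is *centered* if every action has a mean-zero reward. Any MDP becomes centered if we keep only its mean-optimal actions and replace the rewards by temporal-difference errors. In a centered MDP, maximizing $\mathbb E[G]-\lambda\nu[G]$ means minimizing $\nu[G]$, for every $\lambda>0$. Thus every method for mean-variability control must handle this case.

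The future of a centered MDP under a policy is a *tree*: a finite list $T=(w_i,\delta_i,T_i)_i$ with $w_i>0$, $\sum w_i=1$ and $\sum w_i\delta_i=0$. Each $T_i$ is a tree of smaller depth or the terminal symbol $\circ$. Branch $i$ is taken with probability $w_i$, pays $\delta_i$, and continues with $T_i$. We write $G(T)$ for the total reward and $\nu[T]=\nu[G(T)]$. We identify a centered, finitely supported law with its one-step tree. An *idle step* pays zero and continues.

A *score* is an arbitrary real function $\Psi(t,T)$ of a time and a tree. A *greedy policy* is built backward in time. At a state of time $t$, each action followed by the decisions already fixed defines a tree $T$, and the policy takes an action minimizing $\Psi(t,T)$. This covers per-step penalties, nested risk measures, and greedy selection by any functional of the exact return distribution.

**Definition 2.** Let $\varepsilon\in(0,1]$. A score has *ratio* $C\ge1$ for $\nu$ at $(H,\varepsilon)$ if the following holds in every centered MDP of horizon $H$ with returns in $[-1,1]$. Every greedy policy $\hat\pi$ satisfies
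$$\nu[G^{\hat\pi}]\le C\max\{\nu[G^\pi],\varepsilon\}$$
for all randomized, history-dependent policies $\pi$. The *price of dynamic programming* $C_\nu(H,\varepsilon)$ is the infimum of these ratios over all scores.

Note that $\nu\asymp\nu'$ implies $C_\nu\asymp C_{\nu'}$.

*Remark.* The closest quantitative work is that of Iancu et al. (2015). They approximate a static coherent risk measure by compositions of one-step coherent measures on a given scenario tree, identify the tightest upper bound, and show that computing the factors is NP-hard. We allow arbitrary scores and determine how the best factor grows. Lim and Malik (2022) showed that greedy distributional RL need not optimize CVaR. Static objectives can instead be optimized by adding the accumulated reward to the state and solving an outer problem (Bäuerle and Ott, 2011; Bäuerle and Glauner, 2021). Here the state is not augmented.

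## 3 Dynamic Programming for Measures of Variability

### 3.1 Variance and Standard Deviation

For a tree, $\mathbb V[T]=\sum_iw_i(\delta_i^2+\mathbb V[T_i])$. This is an ordinary Bellman equation, so Variance and STD have price $1$. The same holds for $\operatorname{ess\,sup}X-\mathbb E[X]$, since $\max G(T)=\max_i(\delta_i+\max G(T_i))$, and symmetrically for $\mathbb E[X]-\operatorname{ess\,inf}X$.

### 3.2 Gini, CVaR, Mean and Mean-Median Deviation

#### 3.2.1 Bellman Equation

For a Markov policy in any MDP, set $U^\pi=0$ at termination and let $U^\pi(s)\ge0$ solve
$$U^\pi(s)=\frac12\,\mathbb E_\pi\Big[\sqrt{\delta^2+\big(U^\pi(s)+U^\pi(s')\big)^2}\;\Big|\;s\Big].\tag{2}$$
The right side is a $\frac12$-contraction in $U^\pi(s)$, so the solution exists and is unique. It grows only linearly in $\delta$. The same recursion defines $U(T)$ for a tree.

**Theorem 1.** *Let $\nu$ be GD, CD, MD or MMD. Suppose that the return $G$ from state $s$ under $\pi$ is not constant, and let*
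$$K=\min\Big\{H,\ \log\frac{2\,\mathrm{STD}[G]}{\mathrm{MD}[G]}\Big\}.$$
*Then $\nu[G]/\sqrt K\ \lesssim\ U^\pi(s)\ \lesssim\ \sqrt K\,\nu[G]$.*

The proof is in Appendix A.1. If $G$ is constant, both quantities are zero. Using STD as a proxy for $\nu$ loses the factor $\mathrm{STD}/\mathrm{MD}$, and Eq. 2 reduces this to the square root of its logarithm.

*Remark.* In a finite MDP with discount $\gamma<1$ and infinite horizon, put $\gamma$ in front of $U^\pi(s')$ and $V^\pi(s')$. The map from the values $U^\pi(s')$ to the solution $U^\pi(s)$ is then a $\gamma$-contraction. By homogeneity, its $H$-th iterate from zero is $U$ of the tree with rewards $\gamma^t\delta_t$, $t<H$. Letting $H\to\infty$ gives Theorem 1 with $K=\log(2\,\mathrm{STD}/\mathrm{MD})$.

#### 3.2.2 Optimality among Greedy Methods

The score $\Psi(t,T)=U(T)$ corresponds to taking the minimum over actions on the right side of Eq. 2.

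**Theorem 2.** *Let $\nu$ be GD, CD, MD or MMD. For all $H\ge1$ and $\varepsilon\in(0,1]$,*
$$C_\nu(H,\varepsilon)\asymp\min\{H,\ \log(2/\varepsilon)\}.$$
*The single score $U$ attains the upper bound for all $H$, all $\varepsilon$ and all four measures.*

The proof is in Appendix A.3.

Acting greedily on the exact measure can be exponentially worse. Suppose that there are two actions at each time. The first pays $B/(2H)$ and continues. The second pays $B/2$ and terminates with probability $1/(4H)$, and otherwise idles.

If all later steps use the second action, the remaining return is zero with probability at least $3/4$. The first action then raises MD by at least $3/(8H)$, and the second by at most $1/(8H)$. So the MD-greedy policy always uses the second action, and its MD exceeds $1/10$. Always using the first action gives $\mathrm{MD}\le1/(2\sqrt H)$. At $\varepsilon=1/(2\sqrt H)$ the exact score therefore has ratio at least $\sqrt H/5$, while $U$ has ratio $O(\log 2H)$.

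### 3.3 Semi-Variance, Semi-Standard Deviation and Inter-Quantile Range

For these measures, two steps already force a polynomial price.

**Proposition 1.** *If $\nu$ is Semi-Variance, SD or IQR, then $C_\nu(2,\varepsilon)\gtrsim\varepsilon^{-1/4}$.*

The proof is in Appendix A.5.

### 3.4 General Coherent Measures of Variability

**Theorem 3.** *Let $\nu$ be a coherent measure of variability that is not identically zero. Then $\sup_{H,\varepsilon}C_\nu(H,\varepsilon)<\infty$ if and only if $\nu$ is within constant factors of one of*
$$\mathrm{STD}[X],\qquad \mathbb E[X]-\operatorname{ess\,inf}X,\qquad \operatorname{ess\,sup}X-\mathbb E[X].$$

The proof is in Appendix A.4. Thus a coherent measure with bounded price must either weigh deviations quadratically or follow an extreme outcome, however unlikely it is.

| Measure | Price of dynamic programming |
|---|---|
| Variance, STD | $1$ |
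| GD, CD, MD, MMD | $\Theta(\min\{H,\log(2/\varepsilon)\})$ |
| Semi-Variance, SD, IQR | $\Omega(\varepsilon^{-1/4})$ already at $H=2$ |

*Table 1: Summary for the nine measures.*

## 4 Mean-Variability Policy Gradient

Theorem 1 does not require a centered MDP, so it gives a surrogate for the general mean-variability objective. Consider a class of Markov policies on which $K\le K_0$, and let $a\ge1$ be a constant valid on both sides of Theorem 1. If $\hat\pi$ maximizes $V^\pi(s_0)-\lambda U^\pi(s_0)/(a\sqrt{K_0})$ over the class, the two sides give
$$\mathbb E[G^{\hat\pi}]-\frac{\lambda}{a^2K_0}\,\nu[G^{\hat\pi}]\ \ge\ \sup_\pi\big(\mathbb E[G^\pi]-\lambda\nu[G^\pi]\big).$$

The gradient of this surrogate is an expectation over one trajectory. Define
$$\ell_t=U(s_t)+U(s_{t+1}),\qquad N_t=\sqrt{\delta_t^2+\ell_t^2},\qquad \omega_t=\nabla_\theta\log\pi_\theta(a_t|s_t),\qquad Z_t=\sum_{u\ge t}\delta_u\omega_u,$$
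$$\beta(s)=2-\mathbb E\Big[\frac{\ell_t}{N_t}\,\Big|\,s_t=s\Big],\qquad \xi(s)=\mathbb E\Big[\frac{\delta_t}{N_t}\,\Big|\,s_t=s\Big],\qquad \Gamma_t=\prod_{u<t}\frac{\ell_u}{N_u\,\beta(s_u)}.$$

**Proposition 2.** *Let $\pi_\theta$ be positive and continuously differentiable, and let $U>0$ at all nonterminal states. Then*
$$\nabla_\theta U(s_0)=\mathbb E\sum_t\frac{\Gamma_t}{\beta(s_t)}\Big(N_t\,\omega_t+\frac{\delta_t}{N_t}Z_{t+1}-\xi(s_t)Z_t\Big).$$

*Proof.* Since $\beta\ge1$, the implicit function theorem lets us differentiate Eq. 2:
$$\beta(s_t)\nabla U(s_t)=\mathbb E\Big[N_t\omega_t+\frac{\delta_t}{N_t}\big(\nabla V(s_{t+1})-\nabla V(s_t)\big)+\frac{\ell_t}{N_t}\nabla U(s_{t+1})\,\Big|\,s_t\Big].$$
Substitute the policy gradient formula $\nabla V(s_t)=\mathbb E[Z_t|s_t]$ and unroll the recursion. $\square$

The weights $\Gamma_t/\beta$, $\delta_t/N_t$ and $\xi$ lie in $[-1,1]$, and $N_t\le|\delta_t|+\ell_t$. No term is quadratic in the rewards.

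## 5 Discussions

In this work, we measured how far measures of variability are from admitting dynamic programming. The two that performed best in the experiments of Luo et al. (2025) are a logarithmic factor away. One scalar critic attains this factor, and no richer critic improves it under greedy action selection.

**Limitations and future work.** The control guarantee of Theorem 2 is for centered MDPs. For a general trade-off we give a surrogate and its gradient, but no global convergence result. Proposition 2 assumes exact $V$, $U$, $\beta$ and $\xi$, and we have not studied learning them or run experiments. Our lower bounds do not cover policies with memory, randomized action selection, or scores that depend on discarded downstream actions. It is open how much memory is needed to remove the logarithm.

## Appendix A. Proofs of Propositions and Theorems

### A.1 Proof of Theorem 1

By Eq. 1 it suffices to treat MD. Consider the tree of temporal-difference errors, with rewards $\delta_0,\dots,\delta_{H-1}$, taken to be zero after termination. Write $G=\sum\delta_t$, $m=\mathbb E|G|$ and $\sigma=\mathrm{STD}[G]$. Let $\mathbb E_t$ denote expectation given the first $t$ steps, and let $U_t$ be $U$ of the remaining tree.

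The right side of Eq. 2 is nondecreasing in both values of $U$ and is a contraction in the first. By backward induction, any nonnegative adapted process with
$$W_t\ge\tfrac12\mathbb E_t\sqrt{\delta_t^2+(W_t+W_{t+1})^2}\tag{3}$$
satisfies $W_t\ge U_t$. The conditional variances of $G$ obey $\sigma_t^2=\mathbb E_t[\delta_t^2+\sigma_{t+1}^2]$. By Jensen's inequality, $\sigma_t$ satisfies Eq. 3, so $U_t\le\sigma_t$.

**Upper bound.** We use an entropy estimate of the kind familiar from $L\log L$ martingale inequalities (Gundy, 1969). Let $Y_t^\pm=\mathbb E_t[G_\pm]$ and $Y_t=Y_t^++Y_t^-$. With $0/0=0$, define
$$Q_t=\mathbb E_t\sum_{u\ge t}\frac{\delta_u^2}{Y_u+Y_{u+1}}.$$
Since $|\delta_u|\le Y_u+Y_{u+1}$, we have $Q_0\le2Hm$.

For a second bound, note that $\delta_u=\Delta Y_u^+-\Delta Y_u^-$, where $\Delta$ denotes the forward difference. By Cauchy–Schwarz,
$$\frac{\delta_u^2}{Y_u+Y_{u+1}}\le\sum_\pm\frac{(\Delta Y_u^\pm)^2}{Y_u^\pm+Y_{u+1}^\pm}.$$
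Taylor's formula gives $y'\log(y'/y)-y'+y\ge(y'-y)^2/(2(y+y'))$. We sum this along the martingale $Y^\pm$, which starts at $m/2$, and obtain
$$\mathbb E\sum_u\frac{(\Delta Y_u^\pm)^2}{Y_u^\pm+Y_{u+1}^\pm}\le2\,\mathbb E\Big[G_\pm\log\frac{2G_\pm}{m}\Big]\le m\log\frac{4\sigma^2}{m^2}.$$
The last step is Jensen's inequality under the density $2G_\pm/m$. Together the two bounds give $Q_0\le4mK$.

For $c>0$, the process $W_t=cY_t+Q_t/(2c)$ satisfies Eq. 3, because
$$\mathbb E_t\sqrt{\delta_t^2+(W_t+W_{t+1})^2}\le\mathbb E_t\Big[W_t+W_{t+1}+\frac{\delta_t^2}{2c(Y_t+Y_{t+1})}\Big]=2W_t.$$
Taking $c=\sqrt{2K}$ gives $U_0\le3m\sqrt K$.

**Lower bound.** The following telescoping argument resembles the iteration used by Bourgain (1983) for Hardy martingales. Let $\ell_t=U_t+U_{t+1}$ and $\psi_t=\sqrt{\delta_t^2+\ell_t^2}-\ell_t\ge0$. Eq. 2 says that $U_t=\mathbb E_t[\psi_t+U_{t+1}]$. Thus $U_t$ is a supermartingale and $A=\sum\psi_t$ has mean $U_0$. In particular $U_0>0$.

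Put $U^*=\max_tU_t$. Since $\delta_t^2=\psi_t^2+2\ell_t\psi_t$, we have $\sum\delta_t^2\le A^2+4AU^*$. The inequality of Davis (1970) states that $\mathbb E|\sum\delta_t|\lesssim\mathbb E(\sum\delta_t^2)^{1/2}$ for every martingale difference sequence. With Cauchy–Schwarz it gives
$$m\lesssim U_0+\sqrt{U_0\,\mathbb E[U^*]}.$$

Clearly $\mathbb E[U^*]\le HU_0$. The maximal inequality for the nonnegative supermartingales $U_t$ and $\sigma_t^2$ gives $\mathbb P(U^*\ge y)\le\min\{1,U_0/y,\sigma^2/y^2\}$. Integrating, $\mathbb E[U^*]\le2U_0(1+\log(\sigma/U_0))$. Hence
$$m\lesssim U_0\sqrt{\min\{H,\ 1+\log(\sigma/U_0)\}}.\tag{4}$$
Since $1+\log x\le x$, Eq. 4 implies $m^2\lesssim U_0\sigma$, that is, $\sigma/U_0\lesssim(\sigma/m)^2$. Substituting this into Eq. 4 gives $m\lesssim U_0\sqrt K$. $\square$

### A.2 From Scores to Monotone Orders

Both lower bounds start by replacing an arbitrary score with a monotone order. Let $\mathcal T_t$ be the set of trees of depth at most $H-t$ with $\max G-\min G\le\frac12$. All partial sums in such a tree lie in $[-\frac12,\frac12]$, since they are conditional expectations of the centered variable $G$.

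**Lemma 1.** *If some score has ratio $C$ at $(H,\varepsilon)$, then there are total preorders $\preceq_t$ on $\mathcal T_t$ with the following properties.*

*(O1) Let $T=(w_i,\delta_i,T_i)_i$ and $T'=(w_i,\delta_i,T_i')_i$ lie in $\mathcal T_t$. If for each $i$ either $T_i\preceq_{t+1}T_i'$ or $T_i=T_i'=\circ$, then $T\preceq_tT'$.*

*(O2) If $T\preceq_tT'$, then $\nu[T]\le C\max\{\nu[T'],\varepsilon\}$.*

*Proof.* Set $\mathcal R_t(\circ)=\{\circ\}$. For $T=(w_i,\delta_i,T_i)_i\in\mathcal T_t$, define
$$\mathcal R_t(T)=\big\{S\in\mathcal T_t:\ \Psi(t,S)\le\Psi\big(t,(w_i,\delta_i,S_i)_i\big)\text{ for some }S_i\in\mathcal R_{t+1}(T_i)\big\}.$$
These sets are downward closed for $\Psi(t,\cdot)$, so they are totally ordered by inclusion. Let $T\preceq_tT'$ mean $\mathcal R_t(T)\subseteq\mathcal R_t(T')$. Property (O1) follows from the definition, and $T\in\mathcal R_t(T)$ by induction.

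We claim that for $S\in\mathcal R_t(T)$ there is a centered MDP, starting at time $t$, in which some policy produces $T$ and some greedy policy produces $S$. Give its first state two actions. The first plays $S$ with no further decisions. The second plays the first step of $T$, and on branch $i$ enters the MDP built inductively for $S_i\in\mathcal R_{t+1}(T_i)$. When the later greedy choices produce the $S_i$, the first action minimizes the score. Always taking the second action produces $T$. This proves the claim.

Every return in this MDP is a partial sum of $T$ plus at most one return from some $\mathcal T_u$, so it lies in $[-1,1]$. Prefixing $t$ idle steps and applying Definition 2 gives $\nu[S]\le C\max\{\nu[T],\varepsilon\}$. Since $T\preceq_tT'$ implies $T\in\mathcal R_t(T')$, property (O2) follows. $\square$

Below we use the *thinning* $D_pT=((p,0,T),(1-p,0,\circ))$, which plays $T$ with probability $p$ and otherwise stops.

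### A.3 Proof of Theorem 2

By Eq. 1 we may take $\nu=\mathrm{MD}$.

**Upper bound.** Let $\hat\pi$ be greedy for $U$, with values $\hat U$. For each action $a$, the map
$$u\mapsto\tfrac12\mathbb E\Big[\sqrt{\delta^2+(u+\hat U(s'))^2}\;\Big|\;s,a\Big]$$
has its fixed point at or above $\hat U(s)$. It therefore maps $\hat U(s)$ to a value at least $\hat U(s)$. This persists when we average over actions or increase the successor values. By backward induction, $\hat U(s_0)\le U(T)$ for the tree $T$ of any randomized, history-dependent policy $\pi$.

Let $k(x)=\min\{H,\log(2/x)\}$. On $(0,1]$, the function $k$ is nonincreasing and $x\sqrt{k(x)}$ is nondecreasing. Write $\hat m$ and $m$ for the Mean Deviations of $\hat\pi$ and $\pi$. We may assume $\hat m>\varepsilon$. The proof of Theorem 1 applies to every tree, and here $\mathrm{STD}\le1$. Hence
$$\hat m\lesssim\sqrt{k(\varepsilon)}\,\hat U(s_0)\le\sqrt{k(\varepsilon)}\,U(T)\lesssim k(\varepsilon)\max\{m,\varepsilon\}.$$

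**Lower bound.** In a long all-or-nothing gamble, the rewards along each losing path cancel. We replace alternate parts of the gamble by thinnings that the order values almost equally. This destroys the cancellation without raising the tree in the order.

Suppose that a score has ratio $C$, and take the orders of Lemma 1. Fix any integer $n\ge1$ with
$$n+1\le H,\qquad 8^{-n-1}>C\varepsilon.\tag{5}$$
We will show that $n\lesssim C$. This gives $\min\{H,\log(1/(C\varepsilon))\}\lesssim C$, which also holds if no such $n$ exists. The theorem follows because $\log C\le C$.

*Step 1: the gamble.* Let $a_k=8^{k-n-1}$ and define
$$L_kT=\big((\tfrac18,\,7a_k,\,T),\ (\tfrac78,\,-a_k,\,\circ)\big),\qquad x_n=a_nB,\qquad x_k=L_kx_{k+1}.$$
The return of $x_k$ takes only the values $-a_k$ and $2a_n-a_k$. So $a_k\le\mathrm{MD}[x_k]\le2a_k$.

Every tree below comes from some $x_k$ by replacing blocks of consecutive steps with thinnings. We pad each thinning with idle steps to the length of its block. These trees have returns in $[-a_n,2a_n]$, so they lie in $\mathcal T_k$. We compare them by $\preceq_k$ and omit the index.

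*Step 2: choosing the blocks.* Call $k<n$ *flat* if $D_{1/2}x_{k+1}\preceq x_k$, and let $f$ be the number of flat indices. Replace $L_k$ by $D_{1/2}$ in $x_0$ at every flat index. By (O1), the result is $\preceq x_0$. It reaches $x_n$ with probability $4^f8^{-n}$, so its MD is at least $4^fa_0$. By (O2), $4^f\le2C$.

Let $r$ be the least integer with $8^r>4C$. For $k+r\le n$ we have $\mathrm{MD}[D_{1/2}x_{k+r}]>2Ca_k$, so $x_k\prec D_{1/2}x_{k+r}$.

Set $k_0=0$. Let $k_{j+1}=k_j+r$ if $k_j$ is flat and $k_{j+1}=k_j+1$ otherwise, for as long as the result is at most $n$. This defines $J$ blocks, where
$$J\ge n-(f+1)r.\tag{6}$$
Write $y_j=x_{k_j}$ and $b_j=a_{k_j}$. In both cases $y_j\prec D_{1/2}y_{j+1}$. For small $p$ we have $D_py_{j+1}\prec y_j$, by (O2) and $b_j>C\varepsilon$. Moving down the grid $\frac12e^{-i/n}$, $i=0,1,\dots$, we find $p_j$ and $p_j'=e^{1/n}p_j\le\frac12$ with
$$D_{p_j}y_{j+1}\preceq y_j\preceq D_{p_j'}y_{j+1}.\tag{7}$$

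*Step 3: two hybrids.* Let $\rho_j=p_jb_{j+1}/b_j$ and $z_j=\rho_0\cdots\rho_{j-1}$. Let $h$ minimize $z_j$ over $0\le j\le J$, and let $[i,l]$ be the longer of $[0,h]$ and $[h,J]$. Put
$$\zeta=z_h/z_i=\min\{1,z_l/z_i\}.$$

We modify blocks $i,\dots,l-1$ of $y_i$ in three ways. The tree $E$ keeps the even blocks and replaces each odd block $j$ by $D_{p_j}$. The tree $O$ does the opposite. The tree $W$ replaces every block $j$ by $D_{p_j'}$. By Eq. 7 and (O1),
$$E,\,O\ \preceq\ y_i\ \preceq\ W.$$
We have $\mathrm{MD}[y_i]\le2b_i$ and $\mathrm{MD}[W]\le2e\,b_iz_l/z_i$. Also $\mathrm{MD}[W]>\varepsilon$, since $y_i\preceq W$ and $b_i>C\varepsilon$. So (O2) gives
$$\mathrm{MD}[E]+\mathrm{MD}[O]\le4eC\,b_i\zeta.\tag{8}$$

Let $u_j$ be the product of the $\rho$'s over the blocks in $[i,j)$ replaced in $E$. Define $v_j$ in the same way for $O$, so that $u_jv_j=z_j/z_i$. The tree $E$ reaches block $j$ with probability $u_jb_i/b_j$.

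Take an even $j\in[i,l-3]$, and consider the event that $E$ passes block $j$ and stops in block $j+1$. Its probability is at least $\frac12u_{j+1}b_i/b_{j+1}$. All rewards on this path are nonnegative, and block $j$ alone pays $b_{j+1}-b_j\ge\frac78b_{j+1}$. The event therefore contributes at least $\frac7{16}b_iu_{j+1}$ to $\mathrm{MD}[E]$.

In the same way, passing block $j+1$ and stopping in block $j+2$ contributes at least $\frac7{16}b_iv_{j+2}=\frac7{16}b_iv_{j+1}$ to $\mathrm{MD}[O]$. These events are disjoint for different $j$, and
$$u_{j+1}+v_{j+1}\ge2\sqrt{z_{j+1}/z_i}\ge2\sqrt\zeta\ge2\zeta.$$
There are at least $(J/2-3)/2$ such indices $j$. Hence
$$\mathrm{MD}[E]+\mathrm{MD}[O]\ge\tfrac7{16}(J/2-3)\,b_i\zeta.$$
Comparing with Eq. 8 gives $J\lesssim C$. By Eq. 6, $n\lesssim C+\log^2(2C)\lesssim C$. $\square$

### A.4 Proof of Theorem 3

Sufficiency follows from Sec. 3.1. For necessity, we first derive the regularity that we need. Under semicontinuity, part (b) below is known (Jouini et al., 2006; Svindland, 2010). Writing a centered variable as a difference of equally distributed ones goes back to Kwapień (1984).

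**Lemma 2.** *A coherent measure of variability $\nu$ has the following properties.*

*(a) It is Lipschitz for $\|\cdot\|_\infty$.*

*(b) $\nu[\mathbb E[Y|Z]]\le\nu[Y]$.*

*(c) $\frac12\nu[B]\,\mathbb E|X|\le\nu[X]\le\nu[B]\,\|X\|_\infty$ for centered $X$.*

*Proof.* (a) By subadditivity, it suffices to bound $\nu$ on centered $X$ with $|X|\le1$. Such a law is a mixture of centered laws with at most two atoms. The centered law on $\{-a,b\}$ is that of $Y-Y'$, where $Y$ is uniform on $[0,a+b)$ and $Y'=Y+a \bmod (a+b)$. So we may write $X=Y-Y'$ with $Y$ and $Y'$ equally distributed in $[0,2]$.

Suppose that $\nu[X_k]\ge4^k$ for such variables $X_k=Y_k-Y_k'$, $k\ge1$. Take disjoint events $E_k$ of probability $2^{-k}$, independent of these variables, and put $Z=\sum\mathbb I_{E_k}Y_k$. Then $Z-\mathbb I_{E_k}X_k$ has the law of $Z$, so $\nu[\mathbb I_{E_k}X_k]\le\nu[Z]+\nu[-Z]$. But $X_k$ is a sum of $2^k$ variables with the law of $\mathbb I_{E_k}X_k$. Hence $4^k\le2^k(\nu[Z]+\nu[-Z])$ for all $k$, a contradiction.

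(b) Let $V$ be uniform on $[0,1)$ and independent of $Z$. Each variable $F^{-1}_{Y|Z}(V+j/n \bmod 1)$, $j=1,\dots,n$, has the law of $Y$. Their average is a Riemann sum of a monotone function, so it is within $2\|Y\|_\infty/n$ of $\mathbb E[Y|Z]$. Use convexity and (a).

(c) The variable $X$ is a conditional expectation of a copy of $\|X\|_\infty B$. Conditioning $F_X^{-1}(V)$ on whether $V>\frac12$ gives a copy of $\mathrm{MMD}[X]\cdot B$. Apply (b) to both. $\square$

Normalize $\nu[B]=1$, and fix $C>\sup C_\nu$. From now on, constants may depend on $\nu$ and $C$. By Lemma 2(a), it suffices to consider centered, finitely supported laws.

**Step 1: one order on all trees.** Fix a nonprincipal ultrafilter on $\mathbb N$, to which "almost all" will refer. Apply Lemma 1 at $(H,\varepsilon)=(k,k^{-2})$ for each $k$. Write $T\preceq_tT'$ if this relation holds for almost all $k$ after dividing the rewards by $k$. This gives total preorders on all trees satisfying (O1), and (O2) with $\varepsilon=0$.

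Next we remove the dependence on time. For $\mathbf t=(t_0<t_1<\cdots)$, let $T(\mathbf t)$ be $T$ with idle steps inserted, so that it starts at time $t_0$ and its $j$-th step ends at time $t_j$. Write $T\preceq T'$ if, for almost all $t_0$, for almost all $t_1$, and so on up to the larger depth, $T(\mathbf t)\preceq_{t_0}T'(\mathbf t)$.

Iterated ultrafilters are ultrafilters, so $\preceq$ is a total preorder. It satisfies (O2) with $\varepsilon=0$. It also satisfies (O1): compare the subtrees at time $t_1$, and apply (O1) to the first step and then to the idle steps before it.

**Step 2: mixtures.** Write $\bigoplus w_iX_i$ for the mixture of the laws $X_i$ with weights $w_i$. Suppose that $\nu[X_i]\le\nu[Y_i]$ for all $i$. For $A>C$, totality and (O2) give $X_i\preceq AY_i$. (If $\nu[Y_i]=0$, both variables are zero.) By (O1) and (O2), letting $A\downarrow C$,
$$\nu\Big[\bigoplus w_iX_i\Big]\le C^2\,\nu\Big[\bigoplus w_iY_i\Big].\tag{9}$$

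Let $\varphi(w)=\nu[D_wB]$, with $\varphi(1)=1$. By Lemma 2, $\varphi$ is nondecreasing and $w/2\le\varphi(w)\le1$. Eq. 9 gives
$$\nu[D_wX]\asymp\varphi(w)\,\nu[X],$$
and in particular $\varphi(uw)\asymp\varphi(u)\varphi(w)$. So $g(t)=\log\varphi(e^{-t})$ is additive up to a bounded error. As in Hyers (1941), the limit of $2^{-k}g(2^kt)$ is additive and within a constant of $g$. It is also monotone, hence linear. Thus $\varphi(w)\asymp w^\theta$ for some $\theta\in[0,1]$.

**Step 3: the case $\theta=0$.** Let $I_w$ be a centered indicator of an event of probability $w\le\frac12$. Put $f_\pm(w)=\nu[\pm I_w]\in(0,1]$ and $c_\pm=\inf_wf_\pm(w)$. Conditioning $X$ on an event contained in $\{X=\max X\}$, or in $\{X=\min X\}$, gives
$$\nu[X]\ge c_+\max X,\qquad\nu[X]\ge c_-\,|\min X|.\tag{10}$$
Conditioning on a subevent gives $f_\pm(w')\le2f_\pm(w)$ for $w'\le w$. So $c_\pm=0$ implies $f_\pm(w)\to0$ as $w\to0$.

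Suppose that $c_+=0$, and let $d=|\min X|$. For an event $E$ of probability $w$ independent of $X$, write $\mathbb I_EX=\sum_x(x+d)\mathbb I_{E\cap\{X=x\}}-d\,\mathbb I_E$. Then
$$\nu[X]\lesssim\nu[D_wX]\le\sum_x(x+d)f_+\big(w\,\mathbb P(X=x)\big)+d\,f_-(w).$$
Letting $w\to0$ shows that $\nu[X]\lesssim d$. It also shows that $c_->0$, since $\nu\ne0$. With Eq. 10 we get $\nu[X]\asymp|\min X|$. Symmetrically, $c_-=0$ gives $\nu[X]\asymp\max X$.

If both $c_\pm$ are positive, then $\nu\asymp\|\cdot\|_\infty$, and we derive a contradiction. Let $A_\pm T=((\frac12,\pm1,T),(\frac12,\mp1,\circ))$. Every tree satisfies $T\preceq A_-T$. Otherwise $A_-^nT\preceq T$ for all $n$, although $\nu[A_-^nT]\to\infty$. Induction now gives $A_+^n0\preceq(A_+A_-)^n0$. The left tree can return $n$, while the right tree has returns in $[-1,2]$. This contradicts (O2) for large $n$.

**Step 4: the case $\theta>0$.** Let $q=1/\theta\ge1$. We first show, in the spirit of Zippin (1966), that
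$$\nu\Big[\bigoplus w_iX_i\Big]^q\asymp\sum w_i\,\nu[X_i]^q.\tag{11}$$
Take $M>\max\nu[X_i]$ and $u_i=(\nu[X_i]/M)^q$. Then $\nu[X_i]\asymp\nu[D_{u_i}(MB)]$, where $D_0$ gives zero. By Eq. 9 we may replace the mixture with $D_{\sum w_iu_i}(MB)$, which proves Eq. 11.

The variable $X-X^*$ is a mixture of multiples of $B$. So Eq. 11 and Lemma 2 give $\|X\|_1\lesssim\nu[X]\lesssim\|X\|_q$.

Fix a centered, finitely supported $R$ of variance $1$. Write $R\cdot T$ for the tree that pays an independent copy of $R$ and then plays $T$. Let $S_k$ consist of $k$ such steps. By the central limit theorem with convergence of moments, $\nu[S_k]\asymp\sqrt k$ for all large $k$, with constants independent of $R$.

We will prove that, for all large $N$,
$$\nu[R]^q\,N^{1-q/2}\asymp1,\tag{12}$$
with constants independent of $R$ and $N$. This forces $q=2$ and $\nu[R]\asymp1$. Hence $\nu\asymp\mathrm{STD}$, which completes the proof.

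**Step 5: exchanging noise for thinning.** There are integer constants $K_1$ and $K_2$ such that, for all large $N$ and every $\tau>0$, there exist trees $x$ of each of the following two types with $\nu[x]\asymp\tau\sqrt N$.

- Type I: $D_{1-\kappa}(\tau R\cdot x)\preceq x$, where $\kappa=K_1/N$.
- Type II: $x\preceq D_{1-\kappa}(\tau R\cdot x)$, where $\kappa=1/(K_2N)$.

If no $\tau S_k$ with $N\le k<2N$ has Type I, then $\tau S_N\preceq D_{1-\kappa}^N(\tau S_{2N})$. By (O2) and Eq. 11 this gives $1\lesssim e^{-K_1}$, which fails for large $K_1$.

If no $\tau S_k$ with $N\le k<K_2N$ has Type II, then $D_{1-\kappa}^{(K_2-1)N}(\tau S_{K_2N})\preceq\tau S_N$. The left tree survives all its thinnings with probability at least $\frac14$. So $K_2^{q/2}\lesssim1$, which fails for large $K_2$.

**Step 6: repeating the exchange at many scales.** Fix one of the two types, its value of $\kappa$, and an integer $n$. For $0\le j\le n$, take a tree $x_j$ of this type at scale $\tau_j=\Lambda^j$. For a large constant $\Lambda\ge2$, (O2) gives $x_j\prec D_{1/2}x_{j+1}$. Also $D_px_{j+1}\prec x_j$ for small $p$, because $\theta>0$. As in Eq. 7, choose $p_j$ and $p_j'=e^{1/n}p_j\le\frac12$ with
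$$D_{p_j}x_{j+1}\preceq x_j\preceq D_{p_j'}x_{j+1}.$$
Put $P_j=p_0\cdots p_{j-1}$, $\mu_j=P_j\tau_j^q$ and $\eta=\nu[R]^q/N^{q/2}$. For $i<l$, define
$$T_{l,l}=x_l,\qquad T_{i,l}=D_{1-\kappa}\big(\tau_iR\cdot D_{p_i}T_{i+1,l}\big).$$
Define $T'_{i,l}$ in the same way, using the $p_j'$.

Conditioning on where $T_{i,l}$ stops expresses its return as a mixture of centered laws. For $i\le j<l$, the last reward collected is $\tau_jR$ with probability $\asymp(1-\kappa)^{j-i+1}P_j/P_i$. By Lemma 2(b) and subadditivity, the corresponding sum has variability between $\tau_j\nu[R]$ and $2\tau_j\nu[R]$. The tree reaches $x_l$ with probability $(1-\kappa)^{l-i}P_l/P_i$. That component has variability $\asymp\tau_l\sqrt N$, since the earlier rewards add at most $\tau_l\nu[R]\le\nu[x_l]$. By Eq. 11,
$$\frac{P_i\,\nu[T_{i,l}]^q}{N^{q/2}}\asymp\eta\sum_{j=i}^{l-1}(1-\kappa)^{j-i+1}\mu_j+(1-\kappa)^{l-i}\mu_l.\tag{13}$$
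The same estimate holds for $T'_{i,l}$, and the constants do not depend on $n$.

For Type I, take $n=N$, so that $(1-\kappa)^n\asymp1$. By (O1),
$$T_{i,l}\preceq x_i\preceq D_{p_i'}\cdots D_{p_{l-1}'}x_l.$$
So (O2) and Eq. 13 give $\eta\sum_{j=i}^{l-1}\mu_j\lesssim\min\{\mu_i,\mu_l\}$. Let $h$ minimize $\mu_j$, and take $[i,l]$ to be the longer of $[0,h]$ and $[h,n]$. We obtain $\eta N\lesssim1$.

For Type II, (O1) gives $x_0\preceq T'_{0,n}$. It also gives $D_{p_0}\cdots D_{p_{j-1}}x_j\preceq x_0$, so $\mu_j\lesssim\mu_0$ for every $j$. By (O2) and Eq. 13,
$$\mu_0\lesssim\mu_0\big(\eta/\kappa+(1-\kappa)^n\big).$$
Letting $n\to\infty$ gives $\eta N\gtrsim1$. The two bounds prove Eq. 12. $\square$

### A.5 Proof of Proposition 1

Suppose that a score has ratio $C$ at $(2,\varepsilon)$. We may assume $C\varepsilon<\frac18$, since otherwise the bound is immediate. Consider a state at time $1$ that offers two centered rewards $X$ and $Y$ with $\nu[Y]>C\max\{\nu[X],\varepsilon\}$. The score must strictly prefer $X$, because the first step could be idle. We then change the first step.

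*Semi-Standard Deviation.* Let $X$ be the centered two-point law that equals $-\frac12$ with probability $u=1/(16C^2)$, and let $Y=B/4$. Then $\mathrm{SD}[X]=1/(8C)$ and $\mathrm{SD}[Y]>\frac18$. With probability $\varepsilon$, the first step pays $\frac14$ and moves to the decision state. Otherwise it pays $-\varepsilon/(4(1-\varepsilon))$ and terminates.

Choosing $Y$ gives $\mathrm{SD}\le\varepsilon$. Choosing $X$ gives $\mathrm{SD}\ge\sqrt{\varepsilon u}/4=\sqrt\varepsilon/(16C)$. Hence $C\ge\varepsilon^{-1/4}/4$.

*Semi-Variance.* A ratio $C$ at resolution $\varepsilon$ is a ratio $\sqrt C$ for SD at resolution $\sqrt\varepsilon$, so the previous case applies.

*Inter-Quantile Range.* Let $\beta=1-\alpha$. Let $X=\pm1$ with probability $\beta/2$ each and $X=0$ otherwise, and let $Y=C\varepsilon B$. Their ranges are $0$ and $2C\varepsilon$. Choose $\beta'\in(0,\beta)$ with $\beta'+(1-2\beta')\beta/2>\beta$. The first step pays $\pm1$ and terminates with probability $\beta'$ for each sign, and otherwise idles to the decision state.

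Choosing $X$ gives $\mathrm{IQR}=2$, and choosing $Y$ gives $\mathrm{IQR}=2C\varepsilon$. Hence $C\ge\varepsilon^{-1/2}$. $\square$
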